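# Model Collapse Can Be Coarse-Graining: Self-Training Early-Stopped Kernel Diffusion Models on Hierarchical Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparameterized diffusion model memorizes its $P$ training examples after a time roughly proportional to $P$. A rule that takes longer than this to learn therefore seems to require more data. We prove that a model can lift this limit by training on its own outputs, with no verifier and no new data.

We study masked diffusion with a kernel denoiser trained by gradient flow. The data come from the Random Hierarchy Model with fixed depth $L$ and branching factor $s$, vocabulary size $v\to\infty$, and $\lfloor v^\alpha\rfloor$ rules per symbol, where $0<\alpha<s-1$. Trained directly and sampled by unmasking each token once, the model needs $v^{\Omega(L)}$ sentences, whatever the stopping time. For one explicit set of rules, the exponent is at least $3\cdot2^{L-1}-1$.

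We then let the model repeatedly regenerate a span of its training sentences, using spans aligned with the tree and one random seed for all sentences. With early stopping, each generation collapses the synonyms at one node and preserves the structure above it. Running the generations backward samples the true distribution with vanishing total variation error. The data and training time required are powers of $v$ whose exponent does not depend on $L$. If each generation is instead trained well past time $P$, the procedure only returns copies.

## 1 Introduction

Diffusion models are trained on a loss whose minimizer reproduces the training set. Favero, Sclocchi and Wyart (2025) and Bonnaire et al. (2025) found that they nevertheless generalize for a long time, because the onset of memorization $\tau_{\rm mem}$ grows linearly with the number of examples $P$. The first of these works also identified the price of stopping there. On a hierarchical grammar, deeper rules take longer to learn, and the rules not acquired by time $\tau_{\rm mem}$ are never acquired. For a U-Net learning a depth-$L$ grammar with $v$ symbols and $m$ rules per symbol, the predicted and measured requirement is $P\sim vm^{L+1}$ (Favero et al., 2025).

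Must this price be paid in data? An early-stopped model knows the shallow rules, so it can paraphrase its training sentences. Paraphrases contain no new information, however, and recursive training on generated data is known to destroy diversity, an effect called *model collapse* (Shumailov et al., 2024; Alemohammad et al., 2024).

We show that a controlled collapse is exactly what the model needs. Deep rules are slow to learn because each has very many surface forms. Collapse reduces these forms to one, which turns deep rules into frequent patterns. The lost diversity is stored in the model that removed it, and can be restored at sampling time.

Our results concern masked diffusion in the kernel regime, at fixed sentence length and large vocabulary.

- **Direct training has a cost exponential in depth.** On the Random Hierarchy Model (RHM) with $m=\lfloor v^\alpha\rfloor$ and $0<\alpha<s-1$, the generated distribution is asymptotically singular to the true one unless both $P$ and the training time are $v^{\Omega(L)}$. For an explicit grammar, the exponent is itself exponential in $L$. This holds for every order of unmasking (Theorem 1).
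- **Self-training removes depth from the exponent.** The same denoiser, retrained on its own rewritings of tree-aligned spans, learns any unambiguous tree grammar whose latent symbols can be recovered from a bounded neighborhood (Theorem 2). For the binary RHM with $\alpha<1/2$, it needs $v^{1+\varepsilon}m^7$ sentences at every fixed depth, for any $\varepsilon>0$. For the explicit grammar it needs $v^{5+\varepsilon}$.
- **Early stopping is what makes this work.** The gain holds throughout a window of training times whose upper end is $P$, up to subpolynomial factors. Beyond that window, the procedure reproduces the training set.

Thus the limit set by the competition between learning and memorization applies to a single training run. It can be moved without changing the kernel or collecting data.

## 2 Masked Diffusion Models and the Kernel Denoiser

Data are strings $x\in[v]^d$. For $V\subseteq[d]$, let $x^V$ be $x$ with every token outside $V$ replaced by a mask symbol. Given a masked string $\tilde x$, the denoiser outputs logits $F_{i,y}(\tilde x)$. It assigns to token $y$ at position $i$ the probability $q_w(y\mid i,\tilde x)\propto e^{F_{i,y}(\tilde x)}$.

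**Kernel.** We fix coefficients $c_U>0$, indexed by $U\subseteq[d]$ and summing to one, and set
$$
F_{i,y}(\tilde x)=\sum_{U\subseteq[d]}\sqrt{c_U}\;w_{i,y,U,\tilde x_U}. \tag{1}
$$
Each logit is the inner product of $w$ with a unit vector, and the associated kernel is $\sum_Uc_U\mathbf 1\{\tilde x_U=\tilde x'_U\}$.

Up to normalization, this family contains the neural tangent kernel of a fully connected ReLU network on one-hot inputs (Jacot et al., 2018). That kernel is a power series in $\frac1d\sum_j\mathbf 1\{\tilde x_j=\tilde x_j'\}$. Its coefficients are nonnegative, and the constant term and infinitely many others are positive. Expanding the powers gives $c_U>0$ for all $U$.

**Training.** To regenerate a set of positions $M$, we mask it and draw its tokens one at a time in an order $\pi$. Call the resulting law $q_w^\pi(\cdot\mid x_{M^c})$. The loss is
$$
\mathcal L_M(w;x)=-\mathbb E_\pi\log q_w^\pi(x_M\mid x_{M^c}),
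$$
with $\pi$ uniform. This is the masked diffusion objective for $x_M$ given the rest (Hoogeboom et al., 2022).

*Training on $(\mathcal D,M)$ for time $\tau$* means running gradient flow from $w_0=0$ on the average of $\mathcal L_M$ over a list $\mathcal D$ of $P$ strings. The result is denoted $w_\tau$. *Direct training* is the usual case $M=[d]$.

**Seeds.** A seed consists of a uniform order $\pi$ and independent standard Gumbel variables $G_{i,y}$. At position $i$, the sampler selects the token that maximizes $\log q_w(y\mid i,\tilde x)+G_{i,y}$. This is an exact sampler at temperature one. Any other law on $[v]^M$ can be decoded from the same seed, using its own conditionals.

**Asymptotics.** The length $d$ and the kernel are fixed, and $v\to\infty$. Constants $C,c>0$ may depend on all fixed parameters. We write $a\ll b$ if $a\le v^{-c}b$ for some $c>0$ and all large $v$. A nonnegative random variable is *negligible* if its expectation is $\ll1$. This property is preserved by finite sums, square roots and multiplication by powers of $\log v$.

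## 3 Self-Training with a Shared Seed

The procedure takes a training set $\mathcal D_0$, a stopping time $\tau$, and spans $M_1,\dots,M_J$.

**Forward pass.** For $j=1,\dots,J$:

1. Train a model $w^{(j)}$ on $(\mathcal D_{j-1},M_j)$ for time $\tau$.
2. Draw one seed $\omega_j$.
3. In every sentence of $\mathcal D_{j-1}$, regenerate $M_j$ with $w^{(j)}$ and the seed $\omega_j$. The resulting list is $\mathcal D_j$.

Finally, put $M_{J+1}=[d]$ and train $w^{(J+1)}$ on $(\mathcal D_J,[d])$ for time $\tau$.

**Backward pass.** Start from the fully masked string. For $j=J+1,J,\dots,1$, regenerate $M_j$ with $w^{(j)}$ and a fresh seed. We call the law of the output $q_{\rm self}$.

No sentence is added, filtered or checked. The two passes use the same models and the same sampler, and a step differs only in whether its seed is shared. In the forward pass, sentences whose contexts induce nearly the same prediction receive, with high probability, the same span.

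## 4 Theoretical Analysis: The Window for Paraphrasing

Regenerating a span of a *training* sentence has two very different outcomes, depending on the stopping time. The proofs for this section are in Appendix A.

**Late stopping.** After time $P$, the model recalls the training data.

**Proposition 1.** *Let $\mathcal D$ be any list of $P$ strings, with empirical law $\hat p$. Training on $(\mathcal D,M)$ gives*
$$
\mathbb E_{X\sim\hat p}\,\mathbb E_\pi\,\mathrm{KL}\big(\hat p(\cdot\mid X_{M^c})\,\big\|\,q^\pi_{w_\tau}(\cdot\mid X_{M^c})\big)\le\frac{CP\log^2v}{\tau}+\frac dv .
$$

**Early stopping.** Before time $P$, the model paraphrases, provided that the relevant context takes few values. The next statement also tolerates errors made by earlier generations.

**Proposition 2.** *Let $X\sim\mu$, let $Z=z(X)$, and let $M\subseteq B\subseteq[d]$. Assume that:*

1. *$X_M$ and $X_{M^c}$ are independent given $Z$;*
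2. *the conditional entropy $H(Z\mid X_{B\setminus M})$ is negligible;*
3. *$X_B$ takes at most $N$ values.*

*Let $X^1,\dots,X^P$ be i.i.d. from $\mu$, and let $\mathcal D$ be any list that differs from this sample at a negligible fraction of indices. Define*
$$
e(w;x)=\mathbb E_\pi\,\mathrm{TV}\big(q_w^\pi(\cdot\mid x_{M^c}),\ \mu(X_M=\cdot\mid Z=z(x))\big).
$$
*If $N\ll\tau\ll P$, then after training on $(\mathcal D,M)$ both $\mathbb E_\mu e(w_\tau;X)$ and $\frac1P\sum_ne(w_\tau;X^n)$ are negligible.*

The law $\mu$ may be random, in which case the sample is i.i.d. conditionally on it. The altered entries of $\mathcal D$ may depend on the whole sample.

**Shared seeds.** Close predictions usually lead to identical outputs. This is the standard principle of correlated sampling (Kleinberg and Tardos, 2002; Daliri et al., 2024).

**Lemma 3.** *Fix an order on $M$. Two laws $a,b$ on $[v]^M$, decoded with the same Gumbel variables, give different strings with probability at most $4d\,\mathrm{TV}(a,b)$.*

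## 5 Direct Training vs. Self-Training on a Hierarchical Grammar

### 5.1 Tree grammars

Consider a regular tree of depth $L$ and branching factor $s$. Its $d=s^L$ leaves form level $0$. Every node $u$ carries a symbol $Z_u\in[v]$, and the leaves spell the sentence.

In a *tree grammar*, the root symbol has an arbitrary law. Each internal node independently expands its symbol into the symbols of its children, using one of at most $m$ rules. The rules and their probabilities may depend on the node. We assume *unambiguity*: at a given node, distinct symbols never produce the same tuple. Thus $Z_u$ is a function of the tokens below $u$. We write $p$ for the law of the sentence.

**The Random Hierarchy Model** (Cagnetta et al., 2024). Each level has an independent, uniformly random injection $[v]\times[m]\to[v]^s$, which lists the $m$ rules of each symbol. The root symbol and the choices of rules are uniform. Hence $p$ is uniform on $vm^{(d-1)/(s-1)}$ sentences. We always take $m=\lfloor v^\alpha\rfloor$ with fixed $0<\alpha<s-1$. The fraction of tuples that are rules is then $f=m/v^{s-1}\ll1$.

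**The secret-sharing grammar.** This is one admissible choice of RHM rules, with $s=3$ and $m=v=4^b$. Identify $[v]$ with $\mathbb F_4^b$, fix $\zeta\in\mathbb F_4\setminus\{0,1\}$, and use
$$
a\ \to\ (t,\ t+a,\ t+\zeta a),\qquad t\in\mathbb F_4^b .
$$
Recursive secret sharing was used as a hard example for reconstruction on trees by Mossel (2001).

**Recoverability.** Fix $k\ge1$. A grammar is *$k$-recoverable* if, for every node $u$ at levels $1,\dots,L-k$, the symbol $Z_u$ can be guessed with negligible error probability from the symbols of the siblings of $u$ and of the siblings of its $k-1$ nearest ancestors.

**Lemma 4.** *The secret-sharing grammar is $1$-recoverable. The RHM is $k$-recoverable whenever $k(s-1-\alpha)>1$.*

*Proof.* In the secret-sharing grammar, any two siblings determine the third.

In the RHM, guess any symbol that, placed at $u$ next to the observed symbols, can be parsed through $k$ levels. The true symbol qualifies. Condition on the $k$ rules used on the path above $u$. At each of these levels, the remaining rules form an independent uniform injection into the remaining tuples.

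A wrong symbol creates a tuple different from the true one. This tuple is a rule with probability at most $f$, and a rule of the true parent with probability at most $f/v$. A wrong guess that parses either rejoins the true path or survives $k$ levels away from it. A union bound over guesses gives an error probability of at most $v(kf/v+f^k)\ll1$. ∎

### 5.2 The cost of direct training

An *unmasking rule* chooses the next position as a possibly random function of the current masked string and of the model. The token is then drawn from the denoiser and is not changed again. This includes random, left-to-right and entropy-based orders.

**Theorem 1.** *Let*
$$
\gamma^*=\frac{\min(\alpha,1)^2}{3s}\,L\quad\text{for the RHM},\qquad \gamma^*=3\cdot2^{L-1}-1\quad\text{for the secret-sharing grammar},
$$
*and fix $\gamma<\gamma^*$. Let $q$ be the law generated after direct training. Then*
$$
\inf\ \mathrm{TV}(q,p)\to1,
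$$
*where the infimum is over all training sets and stopping times with $\min(\tau,P)\le v^\gamma$, and over all unmasking rules. For the RHM, convergence is in probability over the grammar.*

The proof, in Appendix B, compares two time scales. Before time $v^{\gamma^*}$, rare patterns contribute little to the logits, and frequent patterns cannot enforce the rule at the root. If $P\le v^\gamma$, the model has memorized long before that time.

### 5.3 Collapse as coarse-graining

List the nodes at levels $1,\dots,L-k$ as $u_1,\dots,u_J$, in order of nondecreasing level. Let $M_j$ be the set of leaves below $u_j$, and put
$$
N=v\,m^{1+s+\dots+s^k}.
$$
This number does not depend on $L$.

**Theorem 2.** *Run self-training with these spans on $P$ independent sentences from a $k$-recoverable tree grammar.*

*(a) **Generalization.** If $N\ll\tau\ll P$, then $\mathrm{TV}(q_{\rm self},p)$ is negligible.*

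*(b) **Coarse-graining.** Under the same condition, there is a choice of one rule per symbol at each node $u_j$, depending on the grammar and the seeds but not on the training set, with the following property. All but a negligible fraction of the sentences of $\mathcal D_j$ are obtained from their original derivations by using the chosen rules at $u_1,\dots,u_j$ and keeping the rules at all other nodes.*

*(c) **Memorization.** If $\tau\gg P$, then $\mathrm{TV}(q_{\rm self},\hat p)\ll1$, where $\hat p$ is the empirical law of $\mathcal D_0$.*

*Proof.* **Step 1: a reference sequence of grammars.** Set $p_0=p$. Suppose that $p_{j-1}$ is the law of the grammar in which each of $u_1,\dots,u_{j-1}$ has a single rule per symbol.

Let $r_j(\cdot\mid a)$ be the law of the tokens generated below $u_j$ from the symbol $a$ in this grammar. All internal nodes strictly below $u_j$ are already deterministic. So the strings in the support of $r_j(\cdot\mid a)$ correspond to rules of $a$, and decoding $r_j(\cdot\mid a)$ with the seed $\omega_j$ selects one of them. This is the chosen rule for $a$ at $u_j$, and it defines $p_j$.

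Let $T_j$ be the map that reads $Z_{u_j}$ from a sentence and replaces the tokens in $M_j$ by the selected string. It sends $p_{j-1}$ to $p_j$. Conditionally on the grammar and the seeds, the list $\bar{\mathcal D}_j=T_j\circ\dots\circ T_1(\mathcal D_0)$ is therefore an i.i.d. sample from $p_j$.

**Step 2: every generation faces a shallow problem.** Let $u_j$ have level $\ell$, and let $B$ be the set of leaves below its $k$-th ancestor. We check the assumptions of Proposition 2 for $\mu=p_{j-1}$, $M=M_j$ and $Z=Z_{u_j}$.

Assumption 1 is the Markov property of the tree.

For assumption 2, note that rules have been changed only at levels up to $\ell$. Hence the symbols at levels $\ell$ and above have their original joint law. By unambiguity, $X_{B\setminus M}$ determines all the symbols named in the definition of recoverability. Fano's inequality then shows that $H(Z\mid X_{B\setminus M})$ is negligible.

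For assumption 3, $X_B$ is determined by the symbol of the ancestor and the rules used in its subtree at levels $\ell,\dots,\ell+k$. These levels contain $1+s+\dots+s^k$ nodes, so $X_B$ takes at most $N$ values.

The assumptions also hold for the last model, with $\mu=p_J$, $M=B=[d]$ and $Z$ constant, since $p_J$ is supported on at most $N$ sentences.

**Step 3: the forward pass follows the reference.** Let $\epsilon_j$ be the fraction of indices at which $\mathcal D_j$ and $\bar{\mathcal D}_j$ differ, so that $\epsilon_0=0$. If $\epsilon_{j-1}$ is negligible, Proposition 2 shows that
$$
e_j=\mathbb E_{p_{j-1}}e(w^{(j)};X)\qquad\text{and}\qquad \hat e_j=\frac1P\sum_{x\in\bar{\mathcal D}_{j-1}}e(w^{(j)};x)
$$
are negligible. The seed $\omega_j$ is independent of $w^{(j)}$, of $r_j$ and of both lists. Lemma 3, averaged over the order, gives
$$
\mathbb E\,\epsilon_j\le\mathbb E\,\epsilon_{j-1}+4d\,\mathbb E\,\hat e_j .
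$$
Since $J$ is fixed, induction proves (b). It also shows that $e_1,\dots,e_{J+1}$ are negligible.

**Step 4: the backward pass inverts it.** The pair $(X_{M_j^c},Z_{u_j})$ has the same law under $p_j$ and $p_{j-1}$. Starting from $p_j$ and redrawing $M_j$ from $r_j(\cdot\mid Z_{u_j})$ therefore gives exactly $p_{j-1}$. Using $w^{(j)}$ instead changes the result by at most $e_j$ in total variation. The first backward step is within $e_{J+1}$ of $p_J$. Markov kernels contract total variation, so
$$
\mathrm{TV}(q_{\rm self},p)\le e_1+\dots+e_{J+1}.
$$
This proves (a).

**Step 5: late stopping.** Let $\hat p_j$ be the empirical law of $\mathcal D_j$. The laws $\hat p_j$ and $\hat p_{j-1}$ have the same marginal outside $M_j$. If $\tau\gg P$, Proposition 1 and Pinsker's inequality show that backward step $j$ sends $\hat p_j$ to within $v^{-c}$ of $\hat p_{j-1}$. Likewise, the first backward step is within $v^{-c}$ of $\hat p_J$. Summing the errors proves (c). ∎

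### 5.4 The separation

Lemma 4 and Theorem 2 give the following values of $N$.

| Grammar | $k$ | $N$ |
|---|---|---|
| RHM, $s=2$, $\alpha<1/2$ | $2$ | $vm^7$ |
| RHM, $s\ge3$, $\alpha<s-2$ | $1$ | $vm^{s+1}$ |
| RHM, any $\alpha<s-1$ | $\lfloor 1/(s-1-\alpha)\rfloor+1$ | $vm^{1+s+\dots+s^k}$ |
| Secret sharing | $1$ | $v^5$ |

In every row, $N\ll v^{\gamma^*}$ once $L$ is large enough, and the gap between the exponents is unbounded in $L$.

The self-trained generator uses several models. The gain in sample complexity survives if we insist on one model and the ordinary sampler.

**Corollary 3.** *Under the conditions of Theorem 2(a), draw $v^{d+1}$ strings from $q_{\rm self}$ and train directly on them for time $v^{d+2}$. With random-order unmasking, the resulting model generates a law at negligible total variation distance from $p$.*

*Proof.* The empirical law of these strings is within $\sqrt{v^d/v^{d+1}}$ of $q_{\rm self}$ in expectation. Apply Proposition 1 and Theorem 2(a). ∎

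This last training run is expensive, and Theorem 1 shows that it must be. It uses no additional real data.

## 6 Related work

**Memorization and training time.** The linear law for $\tau_{\rm mem}$, and the phase diagram on the RHM that motivates our question, are due to Favero, Sclocchi and Wyart (2025). The law was found independently by Bonnaire et al. (2025). Latourelle-Vigeant et al. (2026) and Urfin et al. (2026) analyze the time scales in the lazy regime, and Wu and Cao (2026) do so for a softmax network that learns features. These works describe one training run. Our Propositions 1 and 2 are versions of the same phenomenon, proved with standard tools.

**Learning hierarchical grammars.** Cagnetta et al. (2024) and Favero et al. (2025) explain learning on the RHM by the successive merging of synonyms, which the latter compare to the renormalization group. Ren et al. (2026) prove that layerwise training learns the RHM classification task from $m^{(1+o(1))L}$ examples. Sclocchi et al. (2025) and Kang et al. (2026) study the partial regeneration of RHM data.

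The grammars themselves are not intrinsically hard. Dedicated algorithms learn nondegenerate latent trees in polynomial time (Mossel and Roch, 2006), and Korchinski et al. (2026) obtain a depth-independent sample complexity by predicting latent representations. Exchanging strings that share contexts is also a classical idea in grammatical inference and data augmentation (Clark and Eyraud, 2007; Andreas, 2020). Our contribution is that a fixed token-level learner, which provably fails when trained directly, performs this coarse-graining through its own samples.

**Training on generated data.** Rephrasing a corpus can help in practice (Maini et al., 2024), although the rephrasing model usually brings outside knowledge. Theoretical gains are known for self-distillation in regression (Mobahi et al., 2020; Pareek et al., 2024), for pseudo-labeling additional unlabeled data (Wei et al., 2021), and for sharpening a model toward its likely outputs (Huang et al., 2025). Here the target is the whole distribution and no additional inputs are available. We know of no earlier proof of an unbounded gain in the sample complexity exponent in this setting.

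**Lower bounds on trees.** Koehler and Mossel (2022) and Huang and Mossel (2024) show that low-degree polynomials can be nearly uncorrelated with the root of a broadcast process. A softmax over $v$ tokens is not controlled by such correlation bounds alone. We therefore prove indistinguishability for thresholds of low-order functions, using an argument related to weak regularity (Frieze and Kannan, 1999).

## 7 Conclusion

For the grammars of Theorem 1, with $N\ll P\le v^\gamma$ and $\gamma<\gamma^*$, the results give the following phase diagram.

| Stopping time | Direct training | Self-training |
|---|---|---|
| $N\ll\tau\ll P$ | $\mathrm{TV}(q,p)\to1$ | $\mathrm{TV}(q_{\rm self},p)\to0$ |
| $\tau\gg P$ | memorization | memorization |

A window long enough to learn a bounded number of levels can be reused to learn all of them.

The results have several limits. They are asymptotic in $v$, and our constants and convergence rates deteriorate quickly with the sentence length. The spans are aligned with the tree, and the dense regime $m\asymp v^{s-1}$ is excluded. The lower bound does not cover samplers that remask tokens, and we do not claim that the exponents are optimal. Whether the same gain holds for networks that learn features, or on natural text, remains open.

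## A Proofs for the Paraphrasing Window

**Gradient flow.** Let $\mathcal L$ be the average of $\mathcal L_M$ over $\mathcal D$. It is convex and nonnegative, and $\mathcal L(0)\le d\log v$. For every $w^\circ$,
$$
\mathcal L(w_\tau)\le\mathcal L(w^\circ)+\frac{\|w^\circ\|^2}{2\tau},\qquad\|w_\tau\|^2\le\tau d\log v. \tag{2}
$$
For the first bound, integrate $\frac{d}{dt}\frac12\|w_t-w^\circ\|^2\le\mathcal L(w^\circ)-\mathcal L(w_t)$ and use that $\mathcal L(w_t)$ decreases. The second follows from $\int_0^\tau\|\dot w_t\|^2dt\le\mathcal L(0)$ and Cauchy–Schwarz.

**Lemma 5.** *Let $M\subseteq B$, and suppose that $X_B$ takes at most $N$ values under $\mu$. There is $w^\circ$ with $\|w^\circ\|^2\le CN\log^2v$ such that $\mathcal L_M(w^\circ;x)\le C\log v$ for all $x$, and*
$$
\mathcal L_M(w^\circ;x)\le-\log\mu(x_M\mid x_{B\setminus M})+d/v
$$
*on the support of $\mu$.*

*Proof.* Use only the term $U=B$ in (1). For $V\supseteq M^c$ and $i\notin V$, set
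$$
F_{i,y}(x^V)=\log\big(1+v^2\mu(X_i=y\mid X_{V\cap B}=x_{V\cap B})\big),
$$
and set the logits to zero if the conditioning event is null. At most $d2^dN$ weights are nonzero, and each is at most $C\log v$. Every predicted probability is at least $1/(2v^2)$. It is also at least the true conditional probability divided by $1+1/v$. The chain rule gives the claim. ∎

*Proof of Proposition 1.* Apply Lemma 5 with $\mu=\hat p$, $B=[d]$ and $N=P$. Insert the result in (2), and subtract the conditional entropy of $X_M$ given $X_{M^c}$ under $\hat p$. ∎

The next lemma is a standard PAC-Bayes estimate.

**Lemma 6.** *Let $g(w;x)$ take values in an interval of length $C\log v$. Suppose that it is $C$-Lipschitz in the supremum norm of the logits $(F_{i,y}(x^V))_{i,y,V}$. If $X^1,\dots,X^P$ are i.i.d. and $1\le R^2\ll P$, then the supremum over $\|w\|\le R$ of*
$$
D(w)=\Big|\frac1P\sum_ng(w;X^n)-\mathbb E\,g(w;X)\Big|
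$$
*is negligible.*

*Proof.* Put $\sigma=(R^2/P)^{1/4}$, and let $\xi\sim\mathcal N(0,\sigma^2I)$. For each $x$, adding $\xi$ to $w$ changes each of at most $d2^dv$ logits by a Gaussian of variance $\sigma^2$. Hence $D(w)\le\mathbb E_\xi D(w+\xi)+C\sigma\sqrt{\log v}$.

By the Donsker–Varadhan inequality, for every $\lambda>0$ and $\|w\|\le R$,
$$
\lambda\,\mathbb E_\xi D(w+\xi)\le\frac{R^2}{2\sigma^2}+\log\mathbb E_\xi e^{\lambda D(\xi)}.
$$
The right side does not depend on $w$. By Jensen's inequality and Hoeffding's lemma, its last term has expectation at most $\log2+C\lambda^2\log^2v/P$. Taking $\lambda=\sigma P$ gives $\mathbb E\sup D\le C\sigma\log^2v$. ∎

*Proof of Proposition 2.* Define the truncated loss
$$
g(w;x)=-\mathbb E_\pi\log\big(q_w^\pi(x_M\mid x_{M^c})+v^{-d-1}\big)\le\mathcal L_M(w;x).
$$
The function $\log q_w^\pi$ is $2d$-Lipschitz in the logits. So Lemma 6 applies to both $g$ and $e$, with $R^2=\tau d\log v$, and (2) places $w_\tau$ in this ball.

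Take $w^\circ$ from Lemma 5, and write $\lesssim$ for an inequality up to a negligible additive term. Then
$$
\mathbb E_\mu g(w_\tau;X)\lesssim\frac1P\sum_ng(w_\tau;X^n)\lesssim\mathcal L(w_\tau)\lesssim\mathcal L(w^\circ)\lesssim H(X_M\mid X_{B\setminus M})\lesssim H(X_M\mid Z).
$$
These five steps use, in order:

1. Lemma 6;
2. the bound $|g|\le C\log v$ at the altered indices, and $g\le\mathcal L_M$;
3. inequality (2) and $N\ll\tau$;
4. the bound on $\mathcal L_M(w^\circ;\cdot)$ at the altered indices, a variance bound for the i.i.d. average, and Lemma 5;
5. assumption 2.

Let $\tilde q^\pi$ be $q^\pi_{w_\tau}+v^{-d-1}$, normalized to a probability on $[v]^M$. The normalizer lies in $[1,1+1/v]$. By assumption 1,
$$
\mathbb E_\mu g(w_\tau;X)\ge H(X_M\mid Z)+\mathbb E_\pi\mathbb E_\mu\,\mathrm{KL}\big(\mu(X_M=\cdot\mid Z)\,\big\|\,\tilde q^\pi(\cdot\mid X_{M^c})\big)-\frac1v .
$$
So the divergence is negligible. Pinsker's inequality and $\mathrm{TV}(\tilde q^\pi,q^\pi_{w_\tau})\le1/v$ show that $\mathbb E_\mu e(w_\tau;X)$ is negligible. Lemma 6 transfers this to the sample average. ∎

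*Proof of Lemma 3.* First consider a single token, and let $T=\mathrm{TV}(a,b)$. The variables $e^{-G_y}$ are independent exponentials. When $a_y,b_y>0$, both samplers therefore select $y$ with probability
$$
\Big(\sum_{y'}\max\Big\{\frac{a_{y'}}{a_y},\frac{b_{y'}}{b_y}\Big\}\Big)^{-1}\ge\frac{\min(a_y,b_y)}{1+T}.
$$
So they agree with probability at least $(1-T)/(1+T)\ge1-2T$.

For strings, the probability of a first disagreement at a given step is thus at most twice the distance between the two conditionals, averaged over a prefix drawn from $a$. By the triangle inequality, this average is at most $2\,\mathrm{TV}(a,b)$. Sum over the steps. ∎

## B Lower Bounds for Direct Training

### B.1 Reduction to frequent patterns

Every unmasking rule satisfies $q\le\sum_\pi q^\pi_{w_\tau}$ pointwise. It therefore suffices to prove, for each fixed order $\pi$, that
$$
\sum_x\min\{q^\pi_{w_\tau}(x),p(x)\}\to0 \tag{3}
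$$
uniformly. Fix $\gamma<\gamma'<\gamma''<\gamma^*$.

If $\tau>v^{\gamma'}$, then $P\le v^\gamma\ll\tau$. By Proposition 1, $q^\pi_{w_\tau}$ puts mass $1-o(1)$ on the training set. In both grammars, $p$ is uniform on at least $v^{\gamma^*}$ sentences, so (3) follows.

Otherwise, $w=w_\tau$ satisfies $\|w\|^2\le v^{\gamma'}d\log v$ by (2). This is all that we use from now on. For a visible set $V$, call $U$ *rare* if every value of $X_{U\cap V}$ has probability at most $v^{-\gamma''}$ under $p$. For such $U$ and any $i$,
$$
\mathbb E_p\sum_y\big(w_{i,y,U,(X^V)_U}\big)^2\le v^{-\gamma''}\|w\|^2\ll1 .
$$
Markov's inequality gives the following fact.

**(R)** With probability $1-o(1)$ over $X\sim p$, every rare term of every logit $F_{i,y}(X^V)$ has absolute value at most one.

### B.2 The Random Hierarchy Model

Put $\beta=\min(\alpha,1)$, $\eta=v^{-\beta/8}$ and $h=\lfloor2/\beta\rfloor+1\le3/\beta$.

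**Lemma 7.** *With probability tending to one, the rules at every level have the following properties.*

*(i) For all functions $g_1,\dots,g_s$ from $[v]$ to the complex unit disc, the average of $\prod_tg_t(b_t)$ over the rules $a\to(b_1,\dots,b_s)$ is within $C\eta$ of its average over $[v]^s$, for all but $v^{1-\beta/2}$ symbols $a$.*

*(ii) For every $E\subseteq[v]$ with $|E|\le v^{1-\beta/2}$, at most $|E|v^{-\beta/2}$ symbols have more than $\eta m$ rules containing a symbol of $E$.*

*(iii) Given a parent symbol, each child takes any particular value with probability at most $Cv^{-\beta}\log v$.*

*Proof.* The rules of a fixed set $S$ of symbols are a sample without replacement of $m|S|$ tuples. The usual Chernoff bounds apply to such samples (Hoeffding, 1963).

(i) Round the functions to an $\eta$-net of the disc, which leaves $e^{Cv\log v}$ choices. Suppose that more than $v^{1-\beta/2}$ symbols deviate by more than $2\eta$. Then a set $S$ of at least a quarter of them deviates by more than $\eta$ in a common direction among $\pm\mathrm{Re},\pm\mathrm{Im}$. For fixed functions and $S$, this has probability at most $4e^{-m|S|\eta^2/2}\le e^{-cv^{1+\beta/4}}$. Take a union bound over the functions and the $2^v$ sets.

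(ii) A uniform tuple meets $E$ with probability at most $sv^{-\beta/2}\le\eta/e^2$. Hence more than $\eta m|S|$ of the rules of $S$ meet $E$ with probability at most $e^{-\eta m|S|}$. There are at most $\exp(Cnv^{\beta/2}\log v)$ pairs $(S,E)$ with $|S|=n>|E|v^{-\beta/2}$. Since $\eta m\ge cv^{7\beta/8}$, the sum over $n\ge1$ tends to zero.

(iii) The number of rules of a given symbol with a given child at a given position has mean $m/v$. For large $C$, it exceeds $Cmv^{-\beta}\log v$ with probability at most $v^{-3}$. There are $sv^2$ such counts. ∎

Fix a grammar with these properties. A *test of order $r$* is a product of any number of functions, each of modulus at most one and each depending on at most $r$ tokens. Let $\nu_a$ be the law of the tokens below a level-$\ell$ symbol $a$. We say that level $\ell$ is *hidden at order $r$* if
$$
\sup|\mathbb E_{\nu_a}g-\mathbb E_{\nu_{a'}}g|\ll1,
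$$
where the supremum is over all $a,a'$ and all tests $g$ of order $r$. If a level is hidden, so are the levels above it, as one sees by replacing sub-blocks one at a time.

**Lemma 8.** *Level $hr$ is hidden at order $r$.*

*Proof.* The case $r=0$ is trivial. Assume that level $\ell=h(r-1)$ is hidden at order $r-1$, with error $\epsilon\ll1$. A symbol at level $\ell+h$ has $n=s^h$ descendants $b_1,\dots,b_n$ at level $\ell$. Given these, their blocks $x_1,\dots,x_n$ are independent, with laws $\nu_{b_t}$.

Let $\mathcal T_j$ be the class of functions
$$
G(x_1,\dots,x_j)\prod_{t=1}^ng_t(x_t).
$$
Here the $g_t$ are arbitrary functions of modulus at most one. The function $G$ is a product of factors of modulus at most one, each involving at most $r-1$ tokens *from each block*.

Every test of order $r$ belongs to $\mathcal T_n$, because each of its factors either lies in one block or has at most $r-1$ tokens in every block. Let $\Delta_j$ be the largest difference between the expectations of a function in $\mathcal T_j$ under two top symbols. We show by induction that $\Delta_j\ll1$.

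*The case $j=1$.* The function is a product over blocks, so its expectation given $b$ is a product of functions of the individual $b_t$. Propagate conditional expectations up the tree. By (i), after one level each of them is within $C\eta$ of a constant outside a set of at most $v^{1-\beta/2}$ symbols. By (ii), each further level preserves this property, with a larger $C$, and multiplies the bound on the exceptional set by $sv^{-\beta/2}$. After $h$ levels that bound is below one. Hence $\Delta_1\le C\eta$.

*From $j-1$ to $j$.* Write $G=G(\xi,\theta)$, with $\xi=x_j$ and $\theta=(x_1,\dots,x_{j-1})$. Give every block the reference law $\nu_1$, and regard $G$ as an integral operator. Its Hilbert–Schmidt norm is at most one. For $0<\delta<1$, put $R=G^*(GG^*+\delta)^{-1}$. The kernel of $R$ satisfies $\mathbb E|R|\le\|R\|_{\rm HS}\le1/\delta$. For all $\xi,\theta$, define
$$
\tilde G(\xi,\theta)=\mathbb E_{\xi',\theta'}\big[G(\xi,\theta')R(\theta',\xi')G(\xi',\theta)\big],\qquad D=G-\tilde G,
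$$
where $\xi',\theta'$ always follow the reference laws.

A singular value $\sigma$ of $G$ gives the singular value $\sigma\delta/(\sigma^2+\delta)\le\min(\sigma,\sqrt\delta)$ of $D$. Under the reference laws, therefore,
$$
\operatorname{tr}\big[(DD^*)^2\big]=\mathbb E\big[D(\xi_1,\theta_1)\overline{D(\xi_2,\theta_1)}D(\xi_2,\theta_2)\overline{D(\xi_1,\theta_2)}\big]\le\delta .
$$
The integrand is a linear combination, of total absolute weight at most $(2/\delta)^4$, of functions that are tests of order $r-1$ in each of the $2j$ independent blocks. Replace the reference laws by the laws $\nu_{b_t}$, one block at a time. For every $b$, the operator norm of $D$ under the new laws is then at most $(\delta+32n\epsilon/\delta^4)^{1/4}$.

This norm bounds the change in expectation, given $b$, when $G$ is replaced by $\tilde G$. After the replacement, the function is a combination of members of $\mathcal T_{j-1}$ with total absolute weight at most $1/\delta$. Consequently
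$$
\Delta_j\le\frac{\Delta_{j-1}}\delta+2\Big(\delta+\frac{32n\epsilon}{\delta^4}\Big)^{1/4}.
$$
If $\epsilon$ and $\Delta_{j-1}$ are at most $v^{-c}$, the choice $\delta=v^{-c/5}$ gives $\Delta_j\ll1$. ∎

*Proof of (3) for the RHM.* Put $r=\lfloor(L-1)/h\rfloor$, so that level $L-1$ is hidden at order $r$. A set of more than $r$ tokens has at least $(r+1)/s\ge\beta L/(3s)$ distinct parents. By (iii), each of its values has probability at most $v^{-\gamma^*+o(1)}$. Hence $U$ is rare whenever $|U\cap V|>r$.

**Step 1: removing the root rule.** Let $A$ be the set of leaves below the first child of the root. Let $p'$ be the product of the marginals of $p$ on $A$ and $A^c$.

A sample from $p'$ is grammatical exactly when the first entry of one random root rule and the other entries of an independent one form a rule. Averaged over the grammar, this hybrid equals one of those two rules with probability at most $3/v$. Otherwise, it is a rule with probability at most $f$. So with probability tending to one over the grammar, $p'(\operatorname{supp}p)\le v^{-3c}$ for some $c>0$.

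For $X\sim p$, it follows that $p(X)\ge v^{2c}p'(X)$ except with probability $v^{-c}$. The sum in (3) is thus at most
$$
2v^{-c}+\Pr\big[q_w^\pi(X)\ge v^cp'(X)\big].
$$
By the chain rule, it suffices to show that for each fixed $V$ and $i\notin V$, the event
$$
q_w(X_i\mid i,X^V)\ge v^{c/d}\rho(X_i),\qquad \rho(y):=p'(X_i=y\mid X_V), \tag{4}
$$
has probability $o(1)$.

**Step 2: the true token would stand out.** Suppose that $i\in A^c$. Then $\rho$ depends only on $X_{V\setminus A}$. Fix an integer $n$, put $Y_0=X_i$, and draw $Y_1,\dots,Y_n$ independently from $\rho$.

For $t\ge1$, the ratio $q_w(Y_t\mid i,X^V)/\rho(Y_t)$ has mean at most one. So all these ratios are below $v^{c/(2d)}$ with probability $1-o(1)$. If (4) also holds, the score $F_{i,y}(X^V)-\log\rho(y)$ at $Y_0$ exceeds its value at every other $Y_t$ by $(c/2d)\log v$.

Define $\hat F_y$ by deleting from (1) the terms with $|U\cap V|>r$ and rounding each remaining term to an integer. By (R), with probability $1-o(1)$ this changes every logit by at most $2^d$. Up to probability $o(1)$, event (4) therefore implies the event $\mathcal E$ that $t=0$ is the unique maximizer of $\hat F_{Y_t}-\log\rho(Y_t)$.

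**Step 3: it cannot stand out.** Fix $X_{A^c}$ and $Y_1,\dots,Y_n$. As a function of $X_A$, the event $\mathcal E$ says that each of the $n$ integers $\hat F_{Y_0}-\hat F_{Y_t}$ lies in an interval. These integers are bounded by some $Q=v^{O(1)}$, and each is a sum of functions of at most $r$ tokens.

The Fourier coefficients of an interval in $\mathbb Z/(2Q+1)\mathbb Z$ have absolute sum $O(\log Q)$. Since characters turn sums into products, $\mathbf 1_{\mathcal E}$ is a combination of tests of order $r$ with total absolute weight at most $(C\log v)^n$.

The conditional law of $X_A$ is a mixture of the laws $\nu_a$ at level $L-1$, and so is its marginal law. By Lemma 8, replacing $X_A$ by an independent copy changes $\Pr[\mathcal E]$ by $o(1)$. After this replacement, $Y_0,\dots,Y_n$ are i.i.d. given the visible tokens, so $\mathcal E$ has probability at most $1/(n+1)$.

Since $n$ is arbitrary, (4) has probability $o(1)$, uniformly in $w$. If $i\in A$, exchange the roles of $A$ and $A^c$, and replace the $s-1$ blocks of $A^c$ one at a time. ∎

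### B.3 The secret-sharing grammar

We use the density Hales–Jewett theorem (Furstenberg and Katznelson, 1991). For every finite alphabet and $\delta>0$, every set of density at least $\delta$ among words of sufficiently large length contains a *combinatorial line*. Such a line is obtained by fixing some positions and giving all the others, of which there is at least one, a common letter that ranges over the alphabet.

For $b=1$, the language is a linear code $\mathcal C\subseteq\mathbb F_4^d$. For general $b$, the law $p$ is uniform on $\mathcal C^b$. Let $\mathcal C'\supsetneq\mathcal C$ be the code in which the three children of the root are unconstrained.

**Step 1: the root rule involves many tokens.** Let $\Lambda$ be a linear form that vanishes on $\mathcal C$ but not on $\mathcal C'$. Its part on each child's block vanishes on words with child symbol zero, so that part is a multiple of the child symbol. Any two children are independent, so all three multiples are nonzero.

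In the same way, a form that computes a nonzero multiple of a symbol computes multiples of its children. At least two of these are nonzero, since one child is independent of the parent. By induction, $\Lambda$ involves at least $3\cdot2^{L-1}=\gamma^*+1$ tokens.

Along the order $\pi$, let $i$ be the first position at which the projections of $\mathcal C$ and $\mathcal C'$ differ, and let $V$ be the set of earlier positions. Coordinate $i$ is determined by the coordinates in $V$ on $\mathcal C$, and is free given them on $\mathcal C'$.

For $U\subseteq[d]$, linearity leaves two cases on $\mathcal C$:

- Coordinate $i$ is uniform and independent of the coordinates in $U\cap V$.
- Coordinate $i$ is a linear function of a basis chosen among those coordinates. This relation fails on $\mathcal C'$, so the basis has at least $\gamma^*$ elements. Hence $U$ is rare.

**Step 2: a dense set of correct predictions is impossible.** Suppose that the sum in (3) is at least $2\delta$ along a sequence $v\to\infty$. Then $q_w^\pi(X)\ge\delta p(X)$ with probability at least $\delta$.

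Each of the $d$ conditional likelihood ratios has mean at most one. They are therefore all at most $2d/\delta$, except with probability $\delta/2$. Since $p(X_i\mid X_V)=1$, there is a subset of $\mathcal C^b$ of density at least $\delta/4$ on which (R) holds and
$$
q_w(x_i\mid i,x^V)\ge\delta':=\delta\,(\delta/2d)^d .
$$

Fix an integer $j$. Group the $b$ coordinates into groups of $j$, and fix the leftover coordinates so as to preserve the density. For large $b$, the subset contains a combinatorial line $\{x(z):z\in\mathcal C^j\}$. On this line, each token $x(z)_t$ is an injective function of $z_t\in\mathbb F_4^j$. In particular, token $i$ ranges over a set $\mathcal Y$ of $4^j$ values. Jensen's inequality gives, for $x=x(z)$,
$$
-\log q_w(x_i\mid i,x^V)\ge j\log4+\frac1{|\mathcal Y|}\sum_{y\in\mathcal Y}F_{i,y}(x^V)-F_{i,x_i}(x^V).
$$
Average over uniform $z$. The terms of (1) in the first case of Step 1 cancel exactly. The rare terms contribute at most $2^{d+1}$ in absolute value. Thus $\log(1/\delta')\ge j\log4-2^{d+1}$, which is false for large $j$. This proves (3) and completes the proof of Theorem 1. ∎
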